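\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}

\title[Non-fractal basins of attraction]{Backtracking New Q-Newton's method: non-fractal basins of attraction and the cost of saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong proved that on a Morse function on $\R^m$, almost every bounded orbit of Backtracking New Q-Newton's method converges to a local minimum. He asked whether the basins of attraction are fractal. We make his theorem quantitative, for randomly chosen parameters. For a real analytic Morse function with compact sublevels, the basin boundaries and the exceptional initial points have box dimension at most $m-1$. In fact, their $\epsilon$-neighbourhood locally has volume $O(\epsilon\log^C(1/\epsilon))$. This answers the question for generic complex polynomials of every degree. For $C^\infty$ functions the dimension bound holds when the initial step size is less than $1$, and can fail completely when it equals $1$. We also prove that the number of iterations lost near saddle points has an exponential or stretched exponential tail.
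\end{abstract}
\maketitle

\section{Introduction}
Let $f:\R^m\to\R$ be a Morse function, that is, a function whose Hessian $\nabla^2f$ is invertible wherever $\nabla f=0$. A critical point which is not a local minimum will be called a {\bf saddle point}. Newton's method is fast near a critical point, but it does not distinguish minima from saddle points, and its basins of attraction often have fractal boundaries.

New Q-Newton's method \cite{Tetal} adds $\delta_j\|\nabla f\|^\tau Id$ to the Hessian, with $\delta_j$ taken from a fixed list $\delta=(\delta_0,\ldots,\delta_m)$, and then replaces the eigenvalues by their absolute values. Backtracking New Q-Newton's method \cite{T} also truncates the resulting vector at length $1/\theta$, and runs Armijo's line search from an initial step size $\gamma_0$. Section 2 gives the details. The main theorem of \cite{T} (Theorem 1.1 there) treats $C^3$ functions and $0<\tau<1$. For a Morse function and random parameters, it says that every orbit either tends to infinity or converges to a critical point, and that the set $\mathcal A$ of initial points converging to a saddle point has measure zero.

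A null set may be dense. Thus this theorem does not say whether the output is stable under small errors in the initial point, nor how long a typical run takes. The pictures in \cite{T} suggest that the basins are not fractal, and Question 1(c) there asks about this for $f=|P|^2/2$ with $P$ holomorphic.

The closest later results concern one complex variable. For quadratic polynomials the two basins are half planes \cite{FHTW}. For rational functions with a pole at infinity, the points which do not converge to a root lie on countably many real analytic curves \cite{FHT}. For a different algorithm, the Robust Newton method, the basin boundaries lie on countably many Lipschitz curves \cite{K}. Such countable coverings bound the Hausdorff dimension. They do not bound the box dimension, which is what governs sensitivity to the initial point \cite{GMOY}. Concerning running time, the Newton-type methods in \cite{PMR,SB} escape from saddle points by added perturbations, and \cite{DGB} studies the exit of Gradient Descent from a neighbourhood of one saddle point.

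Our results hold in every dimension. We say that the {\bf parameters are random} in either of the following cases, where the null sets depend on $f$.

\smallskip
{\bf (D) Damped step.} The numbers $\tau>0$ and $\theta\ge0$ are fixed, and $(\delta,\gamma_0)$ lies outside a null subset of $\R^{m+1}\times(0,1)$.

{\bf (F) Full step.} Here $\gamma_0=1$, and $0<\tau<1$ is fixed. Either $\theta=0$ and $\delta$ lies outside a null set, or $(\delta,\theta)$ lies outside a null subset of $\R^{m+1}\times(0,\infty)$.
\smallskip

The algorithm as printed in \cite{T} has $\gamma_0<1$ and $\theta=1$. The full step is needed for superlinear convergence.

Call a point {\bf regular} if all points in some neighbourhood of it converge to one and the same local minimum. The set $\mathcal E$ of the remaining points is closed. It contains $\mathcal A$ and the boundary of the basin of every local minimum. For a compact set $K$, let $K_\infty$ be the set of points whose whole orbit lies in $K$. If $f$ has compact sublevels, then every bounded set lies in some $K_\infty$, since $f$ decreases along orbits. We write $\N_\epsilon(Z)$ for the closed $\epsilon$-neighbourhood of $Z$. A bounded set $Z$ has box dimension $d$ if $\vol\N_\epsilon(Z)=\epsilon^{m-d+o(1)}$.

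\begin{theorem}\label{T1}
Let $f:\R^m\to\R$ be a Morse function, let the parameters be random, and let $K$ be compact. The following hold for $0<\epsilon<1/3$.

1) If $f$ is real analytic, then in both cases (D) and (F),
\[\vol\N_\epsilon(\mathcal E\cap K_\infty)\le C\epsilon\,\log^C(1/\epsilon).\]

2) If $f$ is $C^\infty$, then in case (D), for every $\alpha>0$,
\[\vol\N_\epsilon(\mathcal E\cap K_\infty)\le C_\alpha\,\epsilon^{1-\alpha}.\]

3) In 1) or 2), assume that $f$ has compact sublevels and at least two local minima. Then $\mathcal E$ has box dimension exactly $m-1$ in every ball whose interior contains two local minima.
\end{theorem}

Let $n_\epsilon(x_0)\le\infty$ be the first time from which the orbit of $x_0$ stays within distance $\epsilon$ of a local minimum. Put
\[\ell(\epsilon)=\frac{\log(1/\epsilon)}{|\log(1-\gamma_0)|}\quad\text{in case (D)},\qquad \ell(\epsilon)=\frac{\log\log(1/\epsilon)}{\log(1+\tau)}\quad\text{in case (F)}.\]

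\begin{theorem}\label{T2}
Let $f$ be a $C^3$ Morse function with locally H\"older continuous third derivatives, and let the parameters be random.

1) For every compact $K$ there are $C,c,\sigma>0$ such that, for all $n\ge0$ and $0<\epsilon<1/3$,
\[\vol\{x_0\in K_\infty:\ n_\epsilon(x_0)>\ell(\epsilon)+n\}\le C\exp(-cn^\sigma).\]
In case (D) one can take $\sigma=1$.

2) If $f$ has compact sublevels and $x_0$ is drawn from a bounded density with compact support, then $\mathbb E[n_\epsilon(x_0)]\le\ell(\epsilon)+C$.
\end{theorem}

The term $\ell(\epsilon)$ is what a start near a minimum already costs. Indeed, by Lemma \ref{Llocal} the order of convergence is exactly $1$ in case (D) and $1+\tau$ in case (F). (The quadratic rate stated in \cite[Theorem 1.1]{T} requires $\gamma_0=1$, together with $\delta_0=0$ or $\tau\ge1$.)

Compared with \cite{T}, we assume more smoothness and, except in (F) with $\theta=0$, one more random parameter. The next result shows that part 1) of Theorem \ref{T1} fails for $C^\infty$ functions, and that part 2) fails for the full step.

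\begin{theorem}\label{T3}
Let $\gamma_0=1$, $0<\tau<1$ and $\Delta>0$. There is a $C^\infty$ Morse function on $\R^2$ with compact sublevels such that, for all distinct $\delta_0,\delta_1,\delta_2\in[-\Delta,\Delta]$ and all $\theta\in[0,\Delta]$, a bounded part of $\mathcal A$ has box dimension $2$.
\end{theorem}

The iteration map is in general discontinuous, not locally invertible, and not $C^2$ at the critical points. Moreover, we assume no transversality between stable and unstable manifolds. The main step is to show that the orbits which spend exactly $n$ steps near a saddle point are covered by polynomially many charts with uniform bounds (Lemma \ref{Lchart}). We parametrise these orbits by a boundary value problem, following Shilnikov \cite{Sh}, and approximate the charts by semi-algebraic maps, following Yomdin \cite{Y,YC}. The idea of using a random parameter to make a Jacobian non-zero almost everywhere is taken from \cite{Tetal}, see also \cite{MB}. We need a quantitative form of it.

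{\bf Organisation of the paper:} Section 2 describes the algorithm. Section 3 proves Theorems \ref{T1} and \ref{T2} and applies them to solving equations. Section 4 proves Theorem \ref{T3} and lists what remains open.

\section{Algorithms}
Write $g=\nabla f$, $H=\nabla^2f$, $\rho=\|g\|^\tau$ and $A_j=H+\delta_j\rho\,Id$. For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$, and let $minsp(A)$ be the least eigenvalue of $|A|$. The $\delta_j$ are distinct, and $\kappa=\frac12\min_{i\ne j}|\delta_i-\delta_j|$. On the open set $\Omega_j=\{g\neq0,\ \det A_j\ne0\}$ put $w_j=|A_j|^{-1}g$.

\medskip
{\bf Backtracking New Q-Newton's method} is the iteration $x_{n+1}=T(x_n)$. If $g(x)=0$ then $T(x)=x$. Otherwise:

1) Take the least $j$ with $minsp(A_j(x))\ge\kappa\rho(x)$. It exists by the pigeonhole principle.

2) Put $\widehat w=w_j(x)/\max\{1,\theta\|w_j(x)\|\}$.

3) Take the least $l\ge0$ for which $\gamma=\gamma_03^{-l}$ satisfies
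\[f(x-\gamma\widehat w)-f(x)\le-\gamma\langle\widehat w,g(x)\rangle/3,\]
and put $T(x)=x-\gamma\widehat w$.
\medskip

The paper \cite{T} uses $\theta=1$, and also $\theta=0$ for functions with compact sublevels. A general $\theta$ appears in \cite{FHTW}.

A {\bf branch} is a map $G(x)=x-\gamma v(x)$ on some $\Omega_j$, where $\gamma=\gamma_03^{-l}$ and $v$ is either $w_j$ or, if $\theta>0$, $w_j/(\theta\|w_j\|)$. Its {\bf Armijo function} is
\[\Psi_G(x)=f(x-\gamma v(x))-f(x)+\gamma\langle v(x),g(x)\rangle/3.\]
The map $A\mapsto|A|^{-1}$ is real analytic on invertible symmetric matrices, so branches are as smooth as $H$.

\section{Theoretical results}
In this section $f$ is a $C^3$ Morse function with locally H\"older continuous third derivatives. The constants $C,c>0$ may depend on $f$, $K$ and the parameters, and may change from line to line.

\subsection{Auxiliary lemmas away from critical points}
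A continuous function $F$ on an open set has {\bf finite type} if every point has a neighbourhood on which $|F|^{-\alpha}$ is integrable for some $\alpha>0$. We use three facts.

(i) On each compact set, such an $F$ satisfies $\vol\{|F|\le\eta\}\le C\eta^\alpha$ for some $\alpha>0$. This is Chebyshev's inequality.

(ii) If $F(x,t)$ has finite type, so does $F(\cdot,t)$ for almost every $t$. This is Fubini's theorem, applied on a countable cover.

(iii) Suppose that near each point some directional derivative $\partial_e^kF$, $k\ge0$, is continuous and non-zero. Then $F$ has finite type. Indeed, for $k\geq1$, a function of one variable with $|F^{(k)}|\ge c$ on an interval satisfies $|F|\le\eta$ on a set of length at most $C_k(\eta/c)^{1/k}$. In particular, a $C^\infty$ function which vanishes nowhere to infinite order has finite type.

\begin{lemma}\label{Ltype}
The null sets in (D) and (F) can be chosen so that $\delta_0\ne0$ and the following functions have finite type:

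1) $\det(H+(\delta_j\pm\kappa)\rho\,Id)$ on $\{g\ne0\}$, for every $j$;

2) $\det DG$, for every branch $G$;

3) $\Psi_G$ for every branch $G$, provided we are in case (D) and $f$ is $C^\infty$.
\end{lemma}
\begin{proof}
1) The function $\det(H+t\rho\,Id)$ is a polynomial in $t$ with leading coefficient $\rho^m$. By (iii) and (ii), it has finite type in $x$ for all $t$ outside a null set. Since $\kappa$ is constant on lines parallel to $(1,\ldots,1)$, the numbers $\delta_j\pm\kappa$ avoid this set for almost every $\delta$.

There are countably many branches. So for 2) and 3) it suffices, by (ii), to verify (iii) for one branch, viewed as a function of $x$ and the random parameters.

2) The function $J=\det(Id-\gamma Dv)$ is a polynomial in $\gamma$ with constant term $1$. This settles case (D). For a truncated branch it is also such a polynomial in $1/\theta$.

It remains to treat $v=w_j$ in case (F). Fix $x$ and an orthonormal eigenbasis of $H(x)$, with eigenvalues $\lambda_i$. Let $\delta_j$ vary in an interval on which the numbers $a_i=\lambda_i+\delta_j\rho$ have constant signs $\varsigma_i$. For a partial derivative $\partial$ in $x$, put $B=\partial H+\delta_j(\partial\rho)Id$. The $(i,k)$ entry of $\partial(|A_j|^{-1})$ is $B_{ik}$ times the divided difference of $1/|a|$ at $a_i,a_k$. So it equals
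\[-\frac{\varsigma_iB_{ik}}{a_ia_k}\quad\text{if }\varsigma_i=\varsigma_k,\qquad B_{ik}\,\frac{\varsigma_i/a_i-\varsigma_k/a_k}{\lambda_i-\lambda_k}\quad\text{if }\varsigma_i\ne\varsigma_k.\]
In the second case $B_{ik}$ does not depend on $\delta_j$. These expressions, and the entries $\varsigma_i/a_i$ of $|A_j|^{-1}$, are rational functions of $\delta_j$ which vanish at infinity. Hence on our interval $J$ agrees with a rational function equal to $1$ at infinity. It therefore vanishes nowhere to infinite order in $\delta_j$. All the $\delta_j$-derivatives of $J$ are continuous in $(x,\delta_j)$, so (iii) applies.

3) In the variables $(x,\gamma)$, consider the smooth vector field
\[\mathcal D=J\,\partial_\gamma+\langle\operatorname{adj}(Id-\gamma Dv)v,\nabla_x\rangle,\]
where $\operatorname{adj}$ is the adjugate matrix. It annihilates $x-\gamma v(x)$. Thus
\[\mathcal D\Psi_G=\mathcal D\big(-f+\gamma\langle v,g\rangle/3\big).\]
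For fixed $x$ this is a polynomial in $\gamma$, with constant term $-\frac23\langle v,g\rangle\ne0$. So $\mathcal D\Psi_G$, and hence $\Psi_G$, vanishes nowhere to infinite order in $(x,\gamma)$.
\end{proof}

For the rest of this section the parameters are fixed as in Lemma \ref{Ltype}. For a compact set $X$ without critical points, let $X_j=\{x\in X: minsp(A_j)\ge\kappa\rho\}$. This is a compact subset of $\Omega_j$.

\begin{lemma}\label{Laway}
Let $X$ be a compact set without critical points.

1) On $X$ the index $l$ is bounded by some $l_0$, and $f(T(x))\le f(x)-c$.

2) Let $Q'$ be a closed cube in the domain of a branch $G$. There are $C,\alpha>0$ with $\vol(Q'\cap G^{-1}S)\le C(\vol S)^\alpha$ for all Borel sets $S$.

3) There are $C,\alpha>0$ with $\vol(X\cap T^{-1}S)\le C(\vol S)^\alpha$ for all Borel sets $S$.
\end{lemma}
\begin{proof}
1) On $X_j$ both $A_j$ and $A_j^{-1}$ are bounded. So $\|\widehat w\|\le C$ and $\langle\widehat w,g\rangle\ge c$ on $X$. Both claims follow from $f(x-\gamma\widehat w)-f(x)\le-\gamma\langle\widehat w,g\rangle+C\gamma^2$.

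2) Let $0<t<1$. By Lemma \ref{Ltype}, the part of $Q'$ where $|\det DG|\le t$ has volume at most $Ct^{\alpha_1}$. At any other point the least singular value of $DG$ is at least $ct$. Let $\alpha_2$ be a H\"older exponent of $DG$. Divide $Q'$ into $O(t^{-m/\alpha_2})$ cubes on which $DG$ oscillates by at most a small multiple of $t$. On each of these cubes which meets $\{|\det DG|>t\}$, the map $G$ is injective and $|\det DG|\ge t/2$. Therefore
\[\vol(Q'\cap G^{-1}S)\le Ct^{\alpha_1}+Ct^{-1-m/\alpha_2}\vol S.\]
Optimising over $t$ gives the claim when $\vol S<1$. The other case is trivial.

3) Cover each $X_j$ by finitely many cubes in $\Omega_j$, and apply 2) to the branches with $l\le l_0$.
\end{proof}

\subsection{Auxiliary lemmas near critical points}
Fix a critical point and translate it to $0$. Write $x=x^u+x^s$ for the decomposition along the negative and the positive spectral subspaces of $H_0=H(0)$. We use the norm $|x|=\max\{\|x^u\|,\|x^s\|\}$, also for complex vectors. Put
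\[a=1+\gamma_0,\qquad b=1-\gamma_0,\qquad Lx=ax^u+bx^s,\qquad\beta=\min\{\tau,1\}.\]

\begin{lemma}\label{Llocal}
Near $0$ we have $T(x)=x-\gamma_0w_0(x)=Lx+R(x)$, where $R$ is $C^1$ and $DR(0)=0$. There are $C_0>0$ and $0<c_0\le1/3$ such that the following hold for all small real $x\ne0$, with $B_x=\{y:|y-x|\le c_0|x|\}$.

1) $|R(x)|\le C_0|x|^{1+\beta}$, and $R$ is $C_0|x|^\beta$-Lipschitz on $B_x$.

2) If $f$ is $C^\infty$, then $\|D^kR\|\le C_k|x|^{1+\beta-k}$ on $B_x$ for every $k$. If $f$ is analytic, then $R$ extends holomorphically to the complex ball $B_x$, with the Lipschitz bound in 1).

3) In case (F), $|T(x)|\ge c|x|^{1+\tau}$, and $|T(y)-T(y')|\ge c|x|^\tau|y-y'|$ for real $y,y'\in B_x$.
\end{lemma}
\begin{proof}
The first step is as in \cite{T}. Near $0$ we have $j=0$ and $\widehat w=w_0=O(|x|)$. Also $\langle Hw_0,w_0\rangle\le(1+o(1))\langle w_0,g\rangle$, so
\[f(x-\gamma_0w_0)-f(x)\le-\gamma_0\big(1-\gamma_0/2+o(1)\big)\langle w_0,g\rangle.\]
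Hence $l=0$, and $T(x)=\Phi(x,\rho(x))$, where
\[\Phi(x,t)=x-\gamma_0|H(x)+\delta_0t\,Id|^{-1}g(x).\]
For small $t$ we have $|H_0+\delta_0t\,Id|^{-1}=\operatorname{sign}(H_0)(H_0+\delta_0t\,Id)^{-1}$. This gives
\begin{align*}
D_x\Phi&=L+\gamma_0\delta_0t|H_0|^{-1}+O(|x|+t^2),\\
\partial_t\Phi&=\gamma_0\delta_0|H_0|^{-1}x+O(|x|^2+|t||x|).
\end{align*}
Since $\nabla\rho=\tau\rho Hg/\|g\|^2$, we obtain
\begin{equation}\label{eDT}
DT(x)=L+\gamma_0\delta_0M(x)+O(|x|+|x|^{2\tau}),
\end{equation}
where
\[M(x)=\|H_0x\|^\tau|H_0|^{-1}\Big(Id+\tau\frac{x(H_0^2x)^{\intercal}}{\|H_0x\|^2}\Big).\]
The matrix $M$ is smooth away from $0$ and homogeneous of degree $\tau$. This proves the first assertion and 1).

2) If $f$ is $C^\infty$, then $\Phi$ is smooth and $\Phi(0,t)=0$. So
\[R(x)=\big(\Phi(x,0)-Lx\big)+\rho(x)\Phi_1(x,\rho(x))x\]
with a smooth matrix $\Phi_1$. The first term is smooth and $O(|x|^2)$. The estimates now follow from $D^k\rho=O(|x|^{\tau-k})$.

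If $f$ is analytic, so are $\Phi$ and $\Phi_1$. For complex $y$ with $|y-x|\le2c_0|x|$ we have $\sum_ig_i(y)^2=\|g(x)\|^2(1+O(c_0))$. For small $c_0$, therefore, $\rho$ and $R$ extend holomorphically to this ball, and $R=O(|x|^{1+\beta})$ on it. Apply Cauchy's estimate, and enlarge $C_0$.

3) Now $Lx=2x^u$, and the error in (\ref{eDT}) is $o(|x|^\tau)$ because $\tau<1$. In the formula for $M$, the $ss$ block of the matrix in parentheses is bounded and has determinant $1+\tau\|H_0x^s\|^2/\|H_0x\|^2\ge1$. Hence $\|M_{ss}(x)^{-1}\|\le C|x|^{-\tau}$.

Integrating (\ref{eDT}) along segments gives $T(x)=\Gamma_1x$ and $T(y)-T(y')=\Gamma_2(y-y')$, where
\[\Gamma_1=L+\frac{\delta_0M(x)}{1+\tau}+o(|x|^\tau),\qquad\Gamma_2=L+\delta_0M(x)+\big(O(c_0)+o(1)\big)|x|^\tau.\]
In both matrices the $uu$ block is $2Id+o(1)$, and the off-diagonal blocks are $O(|x|^\tau)$. So the Schur complement of the $uu$ block differs from the $ss$ block by $O(|x|^{2\tau})$. Since $\delta_0\ne0$, we get $\|\Gamma_i^{-1}\|\le C|x|^{-\tau}$ when $c_0$ and $x$ are small.
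\end{proof}

Fix a small $r>0$, and put $U=\{|x|<r\}$ and $\lambda=1+\gamma_0/2$. On the box $\{|x|\le4r\}$, the map $R$ is $\gamma_0/2$-Lipschitz and $T$ is $3$-Lipschitz. If $0$ is a local minimum, then $|T(x)|\le|x|/\lambda$ on $U$.

Let $\xi_0,\ldots,\xi_n$ be the differences between two orbit segments in the box. We always have $\|\xi_{k+1}^s\|\le|\xi_k|/\lambda$. If $\|\xi_k^u\|\ge\|\xi_k^s\|$, then $\|\xi_{k+1}^u\|\ge\lambda|\xi_k|$. So there is $k_0\le n+1$ such that $\|\xi_k^u\|\ge\|\xi_k^s\|$ exactly for $k\ge k_0$. Treating $k<k_0$ and $k\ge k_0$ separately, we get
\begin{equation}\label{econe}
|\xi_k|\le\max\{\lambda^{-k}\|\xi_0^s\|,\ \lambda^{k-n}\|\xi_n^u\|\}.
\end{equation}
In particular, an orbit which stays in $U$ converges to $0$.

Now let $0$ be a saddle point, and let $Y(n)=\{x_0:x_0,\ldots,x_n\in U\}$. By (\ref{econe}), each slice of $Y(n)$ on which $x^s$ is constant has diameter at most $2r\lambda^{-n}$. Hence
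\begin{equation}\label{estay}
\vol Y(n)\le C\lambda^{-n}.
\end{equation}

A {\bf passage of length} $n\ge1$ is an orbit segment with $x_0,\ldots,x_{n-1}\in U$ and $x_n\notin U$. It satisfies $3^{-n}r\le|x_k|\le3r$ for all $k\leq n$.

Let $Q=[-1,1]^m$. When $f$ is analytic, a family of maps on $Q$ is called {\bf bounded} if its members extend holomorphically, with a common bound, to the polydisc of radius $2$. When $f$ is only $C^\infty$, it is called bounded if the derivatives of each order have a common bound on $Q$. Put $\nu=1$ in case (D) and $\nu=2$ in case (F).

\begin{lemma}\label{Lchart}
If $r$ is small, then for every $n\ge1$ there are at most $(n+1)^C$ pairs of maps $\varphi,\psi:Q\to\R^m$ with the following properties.

1) Every passage of length $n$ has $(x_0,x_n)=(\varphi(t),\psi(t))$ for one of the pairs and some $t\in Q$.

2) $\varphi$ is $C$-Lipschitz, and $\vol(\psi^{-1}S)\le e^{Cn^\nu}\vol S$ for all Borel sets $S$.

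3) If $f$ is $C^\infty$ or analytic, then these maps, for all $n$ together, form a bounded family.
\end{lemma}
\begin{proof}
We build a chart around a given passage $x_0,\ldots,x_n$. Put $e_k=C_0|x_k|^\beta$. Comparing with the zero orbit in (\ref{econe}) gives $|x_k|\le3r\lambda^{-\min\{k,n-k\}}$. So $\sum e_k\le Cr^\beta$ is as small as we wish, uniformly in the passage.

{\it Step 1: weights.} Define $\omega_0=|x_0|$ and
\[\omega_{k+1}=q_k\omega_k,\qquad q_k=\max\{|x_{k+1}|/|x_k|,\ 4e_k\}.\]
Then $b-e_k\le q_k\le a+e_k$. With the convention $0^0=1$, it follows that
\begin{equation}\label{eweights}
a^{k-i}\omega_i\le2\omega_k\ \ (i\ge k),\qquad b^{k-i}\omega_i\le2\omega_k\ \ (i\le k),\qquad e_k\omega_k\le\omega_{k+1}/4.
\end{equation}
We claim that $|x_k|\le\omega_k\le(n+1)^C|x_k|$. In case (D) we have $4e_k\le b-e_k$, so $\omega_k=|x_k|$.

In case (F), part 3) of Lemma \ref{Llocal} gives $q_k\le C|x_{k+1}|/|x_k|$ for all $k$. Let $k_0$ be the index defined before (\ref{econe}), for $\xi_k=x_k$. For $k\ge k_0$ we have $|x_{k+1}|/|x_k|\ge\lambda$, so $q_k=|x_{k+1}|/|x_k|$. Hence $\omega_k\le C^{k_0}|x_k|$ for all $k$. For $k+1<k_0$ we have $|x_{k+1}|=\|R(x_k)^s\|\le|x_k|^{1+\tau/2}$. So if $k_0\ge1$, then
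\[3^{-n}r\le|x_{k_0-1}|\le r^{(1+\tau/2)^{k_0-1}}.\]
Thus $k_0\le C\log(n+1)$, and the claim follows.

We can therefore fix $h=c_0(n+1)^{-C}$, depending only on $n$, with $h\omega_k\le c_0|x_k|$ for all $k$.

{\it Step 2: the chart.} On sequences $\xi=(\xi_0,\ldots,\xi_n)$ use the norm $\max_k|\xi_k|/(h\omega_k)$. On its unit ball we have $x_k+\xi_k\in B_{x_k}$. Put $R_i(\xi_i)=R(x_i+\xi_i)-R(x_i)$. For a vector $t$ with $|t|<1/4$, define $\mathcal F_t(\xi)$ by
\begin{align*}
\mathcal F_t(\xi)_k^s&=b^kh\omega_0t^s+\sum_{i=0}^{k-1}b^{k-1-i}R_i(\xi_i)^s,\\
\mathcal F_t(\xi)_k^u&=a^{k-n}h\omega_nt^u-\sum_{i=k}^{n-1}a^{k-1-i}R_i(\xi_i)^u.
\end{align*}
We estimate the terms by (\ref{eweights}). The part which is linear in $t$ has norm at most $2|t|$. The second sum has Lipschitz constant at most $2\sum e_i$. The first sum has Lipschitz constant at most $(2/b)\sum e_i$ if $b>0$, and at most $1/4$ if $b=0$. So $\mathcal F_t$ is a $1/4$-contraction of the unit ball.

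Its fixed point $\xi(t)$ is $8/3$-Lipschitz in $t$, and $\xi(0)=0$. The points $y_k(t)=x_k+\xi_k(t)$ form an orbit segment in the box $\{|x|\le4r\}$, with
\begin{equation}\label{ebv}
y_0^s=x_0^s+h\omega_0t^s,\qquad y_n^u=x_n^u+h\omega_nt^u.
\end{equation}
Put $\varphi(t)=y_0(c_1t)$ and $\psi(t)=y_n(c_1t)$, where $c_1=1/(10\sqrt m)$.

{\it Step 3: properties 2) and 3).} Since $h\omega_k\le r$, both maps are $C$-Lipschitz. On each real ball $B_{x_k}$ with $k<n$, the map $T$ multiplies distances by at least $b/2$ in case (D), and by at least $c(3^{-n}r)^\tau$ in case (F). So
\[|\psi(t)-\psi(t')|\ge e^{-Cn^\nu}|\varphi(t)-\varphi(t')|.\]
Together with (\ref{ebv}) and $h\omega_k\ge e^{-Cn}$, this gives $|\psi(t)-\psi(t')|\ge e^{-Cn^\nu}|t-t'|$. Hence 2) holds.

If $f$ is analytic, then Step 2 works for complex $t$ and $\xi$. The fixed point is then holomorphic in $t$, being the uniform limit of the iterates of $\mathcal F_t$ starting from $0$.

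If $f$ is $C^\infty$, then for $d\ge1$ the $d$-th derivative of $R_i$, evaluated on sequences of norm at most $1$, is bounded by
\[C_d|x_i|^{1+\beta-d}(h\omega_i)^d\le C_d'e_ih\omega_i.\]
The sums in Step 2 then bound $D_\xi^d\mathcal F_t$, independently of $n$ and of the passage. Also $(Id-D_\xi\mathcal F_t)^{-1}$ has norm at most $4/3$. Implicit differentiation gives uniform bounds for the derivatives of $\xi(t)$ of each order. This proves 3).

{\it Step 4: counting.} By (\ref{econe}), an orbit segment in the box is determined by $(x_0^s,x_n^u)$. By (\ref{ebv}), our chart therefore contains every passage $(x_k')$ of length $n$ with
\[\|(x_0'-x_0)^s\|\le c_1h|x_0|,\qquad\|(x_n'-x_n)^u\|\le c_1hr.\]
Divide the passages into $O(n)$ classes, according to the dyadic interval $[z,2z)$ containing $|x_0|$. In each class the vectors $(x_0^s/z,x_n^u/r)$ have norm at most $3$. A maximal $c_1h$-separated set of these vectors has $O(h^{-m})$ elements, and the corresponding charts cover the class.
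\end{proof}

\subsection{Thin sets}
In this subsection $f$ is analytic or $C^\infty$. In the analytic setting, a function $d(\eta)$ on $(0,1/2]$ is called {\bf moderate} if $d(\eta)\le C\log^C(1/\eta)$. In the $C^\infty$ setting, it is called moderate if $d(\eta)\le C_\alpha\eta^{-\alpha}$ for every $\alpha>0$. Sums and products of moderate functions are moderate, and so is $d(c\eta^C)$.

For a bounded set $Z\subset\R^m$, let $\deg_\eta Z$ be the least degree of a non-zero real polynomial $P$ with $Z\subset\N_\eta(\{P=0\})$. We call $Z$ {\bf thin} if $\deg_\eta Z$ is moderate. Since $\deg_\eta(Z\cup Z')\le\deg_\eta Z+\deg_\eta Z'$, finite unions of thin sets are thin.

We need two known results. The first is Wongkew's theorem \cite{W}: for a ball $B$, a non-zero polynomial $P$ of degree $d$, and $0<\eta\le1$,
\begin{equation}\label{eW}
\vol\big(B\cap\N_\eta(\{P=0\})\big)\le C(B)\,d\eta.
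\end{equation}
(The bound in \cite{W} is $C\sum_{j=1}^m(d\eta)^j$, and (\ref{eW}) is trivial when $d\eta>1$.)

The second is quantifier elimination \cite[Chapters 11 and 14]{BPR}. Consider a first order formula in a fixed number of real variables, involving at most $d$ polynomials of degree at most $d$, where $d\ge2$. The set which it defines is a Boolean combination of sign conditions on at most $d^C$ non-zero polynomials of degree at most $d^C$. If this set has empty interior, then it lies in the zero set of their product.

\begin{lemma}\label{Lthin}
1) Fix a thin set $Z$, a number $0<\alpha\le1$, and a bounded family of maps $Q\to\R^m$. There is a moderate function $d$ with the following property. Suppose that $\varphi,\psi$ are in the family, that $\Lambda\ge1$, and that $\vol(\psi^{-1}S)\le\Lambda(\vol S)^\alpha$ for all Borel sets $S$. Then
\[\deg_\eta\varphi(\psi^{-1}Z)\le d(\eta/\Lambda).\]

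2) Let $F$ have finite type, and be analytic or $C^\infty$ according to the setting. Then every compact subset of $\{F=0\}$ is thin.
\end{lemma}
\begin{proof}
Every map in a bounded family can be approximated within $\zeta$ by a piecewise polynomial map for which the degree and the number of pieces are moderate in $\zeta$. In the analytic setting, take the Taylor polynomial of degree $O(\log(1/\zeta))$. In the $C^\infty$ setting, take Taylor polynomials of degree $k$ on a grid of $O_k(\zeta^{-m/k})$ cubes, and optimise over $k$.

1) Put $\zeta=c_2(\eta/\Lambda)^{2m/\alpha}$, where $c_2$ is small. Let $\tilde\varphi,\tilde\psi$ be such approximations of $\varphi,\psi$, and let $P$ realise $\deg_\zeta Z$. The semi-algebraic set
\[W=\{t\in Q:\operatorname{dist}(\tilde\psi(t),\{P=0\})\le2\zeta\}\]
contains $\psi^{-1}Z$, and is contained in $\psi^{-1}\N_{3\zeta}(\{P=0\})$. Since $\deg P\le C\zeta^{-1/2}$, inequality (\ref{eW}) gives
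\[\vol W\le C\Lambda\zeta^{\alpha/2}\le Cc_2^{\alpha/2}\eta^m.\]
Let $C_1\geq1$ be a common Lipschitz constant of the family. If $c_2$ is small, then $W$ contains no ball of radius $\eta/(2C_1)$. So every point of $W$ lies within that distance of the boundary $\partial W\subset Q$. Since $\zeta\le\eta/2$, we obtain
\[\varphi(\psi^{-1}Z)\subset\N_\eta\big(\tilde\varphi(\partial W)\big).\]
The semi-algebraic set $\partial W$ has dimension less than $m$, and hence so does $\tilde\varphi(\partial W)$. The latter is defined by a first order formula whose number of variables depends only on $m$. By quantifier elimination, it lies in the zero set of a non-zero polynomial whose degree is moderate in $\zeta$, and hence in $\eta/\Lambda$.

2) Cover the compact set by finitely many small cubes, and rescale each of them to $Q$. Repeat the argument with $\varphi=Id$ and $W=\{|\tilde F|\le\zeta\}$. By (i), $\vol W\le C\zeta^\alpha$ for some $\alpha>0$, which is all that is needed.
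\end{proof}

\begin{lemma}\label{Lpull}
Let $Z$ be thin, let $X$ be a compact set without critical points, and let $U$ be the neighbourhood of a saddle point chosen above. The following sets are thin:

1) the set $\Sigma$ of points of $X$ at which $T:\R^m\to\R^m$ is discontinuous;

2) the set $X\cap T^{-1}Z$;

3) the set $Z^U$ of points of $U$ whose orbit either stays in $U$ forever, or has its first point outside $U$ in $Z$.
\end{lemma}
\begin{proof}
1) Suppose that none of the determinants in part 1) of Lemma \ref{Ltype} vanishes at $x\in X$. Then the index $j$ is constant near $x$, so $\widehat w$ is continuous there. Suppose also that each $\Psi_G$ with this $j$ and with $l\le l_0$ is either non-zero at $x$ or identically zero near $x$. If $\theta\|w_j(x)\|=1$, note that the truncated and the untruncated Armijo functions agree at $x$. So in all cases each of the first $l_0+1$ Armijo tests has a constant outcome near $x$. Hence $T$ is continuous at $x$.

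Thus $\Sigma$ lies in the zero sets of the determinants on $X$ and of finitely many $\Psi_G$ on the sets $X_j$. In the analytic setting we may discard the components of $\Omega_j$ on which $\Psi_G\equiv0$. On the other components $\Psi_G$ has finite type by (iii), and $X_j$ meets only finitely many components. In the $C^\infty$ setting we assume, here and in 3), that we are in case (D). Then $\Psi_G$ has finite type by Lemma \ref{Ltype}. Now apply part 2) of Lemma \ref{Lthin}.

2) Cover each $X_j$ by finitely many small cubes in $\Omega_j$. Let $\varphi$ be an affine parametrisation of one of them, and let $\psi=G\circ\varphi$ for a branch $G$ with $l\le l_0$. By Lemma \ref{Laway}, part 1) of Lemma \ref{Lthin} applies to these finitely many pairs.

3) The set $Z'=Z\cup\partial U$ is thin, because $\partial U$ lies in a union of two quadrics. Given $\eta$, choose $N\ge1$ with $N=O(\log(1/\eta))$ and $2r\lambda^{-N}\le\eta/2$. Let $Z_N$ consist of $\partial U$ and the initial points of all passages of length at most $N$ which end in $Z'$. Then $Z^U\subset Z_N\cup Y(N)$.

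Let $x\in Y(N)$. The slice $\{y\in Y(N):y^s=x^s\}$ is open in an affine space of positive dimension, and has diameter at most $\eta/2$. Take a boundary point $y$ of this slice. Its iterates $y_0,\ldots,y_N$ lie in $\overline U$, and not all of them lie in $U$. So $y\in Z_N$. This shows that $Z^U\subset\N_{\eta/2}(Z_N)$.

By Lemmas \ref{Lchart} and \ref{Lthin}, there is a moderate function $d$ with
\[\deg_\eta Z^U\le\deg_{\eta/2}Z_N\le4+(N+1)^C\,d\big(\eta e^{-CN^\nu}/2\big).\]
The right side is moderate if $\nu=1$. In the analytic setting it is also moderate if $\nu=2$.
\end{proof}

As the proof indicates, Lemma \ref{Lpull} is asserted only under the hypotheses of part 1) or part 2) of Theorem \ref{T1}.

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}
The set $K$ contains finitely many critical points $p$. Choose their neighbourhoods $U_p$ as above, so small that the boxes of radius $4r$ are disjoint. Then $T(U_p)$ does not meet $U_q$ for $q\ne p$. Let $V$ be the union of the $U_p$ over the local minima, and let $X=K\setminus\bigcup_pU_p$.

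The function $f$ is bounded on $K$ and does not increase along orbits. So by Lemma \ref{Laway} there is a number $i_K$ such that every orbit segment in $K$ has at most $i_K$ points in $X$. In particular, an orbit in $K$ eventually stays in one $U_p$, and converges to $p$.

\begin{proof}[Proof of Theorem \ref{T1}]
1) and 2). For a thin set $Z$, put
\[\mathcal P(Z)=Z\cup(X\cap T^{-1}Z)\cup\bigcup_{p\text{ saddle}}Z^{U_p}.\]
By Lemma \ref{Lpull}, both $\mathcal P(Z)$ and $\Sigma$ are thin.

Let $x_0\in\mathcal E\cap K_\infty$. Suppose that its orbit reaches $V$ at time $n$ without meeting $\Sigma$ before. Then $T^n$ is continuous at $x_0$, so $x_0$ is regular, a contradiction. Hence the orbit either meets $\Sigma$ before $V$, or eventually stays in $U_p$ for a saddle point $p$. Up to that event, it consists of at most $i_K$ single steps from $X$ and at most $i_K+1$ stays in neighbourhoods of saddle points. Therefore
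\[\mathcal E\cap K_\infty\subset\mathcal P^{2i_K+1}(\Sigma),\]
and $\mathcal E\cap K_\infty$ is thin. By (\ref{eW}),
\[\vol\N_\epsilon(\mathcal E\cap K_\infty)\le C\epsilon\deg_\epsilon(\mathcal E\cap K_\infty),\]
which gives both estimates.

3) For the upper bound, take for $K$ a sublevel set containing the ball. For the lower bound, let $p\ne q$ be local minima in the interior of the ball. The limit of the orbit is locally constant outside $\mathcal E$, so every small translate of the segment $[p,q]$ meets $\mathcal E$. Thus the projection along $q-p$ of the part of $\mathcal E$ in the ball contains an $(m-1)$-dimensional ball.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
1) Let $S_i(n)$ be the set of $x_0$ such that $x_0,\ldots,x_n\in K\setminus V$ and at most $i$ of these points lie in $X$. We show by induction on $i$ that
\begin{equation}\label{etail}
\vol S_i(n)\le C\exp(-cn^{\sigma_i}),\qquad\sigma_i=\nu^{-i}.
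\end{equation}
For $i=0$ this follows from (\ref{estay}).

Let $i\ge1$, $0\le k<n$ and $x_0\in S_i(n)$. One possibility is that $x_0,\ldots,x_k$ all lie in a single $U_p$. Otherwise there is a first time $k'\le k$ with $x_{k'}\in X$. Then $T(x_{k'})\in S_{i-1}(n-k-1)$, and if $k'\ge1$ then $x_0,\ldots,x_{k'}$ is a passage. By (\ref{estay}) and Lemmas \ref{Laway} and \ref{Lchart},
\[\vol S_i(n)\le C\lambda^{-k}+Ce^{Ck^\nu}\big(\vol S_{i-1}(n-k-1)\big)^\alpha.\]
Take $k=\lfloor c'n^{\sigma_i}\rfloor$ with $c'$ small. Then $k^\nu\le c'n^{\sigma_{i-1}}$, so the second term is at most $C\exp(-cn^{\sigma_{i-1}})$. This proves (\ref{etail}).

With $i=i_K$ and $\sigma=\nu^{-i_K}$, we get
\[\vol\{x_0\in K_\infty:x_n\notin V\}\le C\exp(-cn^\sigma).\]
It remains to check that $n_\epsilon\le\ell(\epsilon)+C$ on $V$. Translate the minimum to $0$. In case (D) we have $|x_{k+1}|\le(b+C_0|x_k|^\beta)|x_k|$ and $|x_k|\le r\lambda^{-k}$, so $|x_k|\le Cb^k$. In case (F) the numbers $z_k=C_0^{1/\tau}|x_k|$ satisfy $z_0\le1/2$ and $z_{k+1}\le z_k^{1+\tau}$. Both give the required bound.

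2) Take for $K$ a sublevel set containing the support of the density, and sum the estimate in 1) over $n$.
\end{proof}

\subsection{Solving systems of equations}
The theorems apply to a real analytic system $F=0$ whenever $f=\|F\|^2/2$ is a Morse function. In one complex variable this answers Question 1(c) of \cite{T} for generic polynomials.

\begin{corollary}
Let $P$ be a complex polynomial of degree at least $2$, such that $P$ and $P'$ have only simple zeros. Apply the method, with random parameters, to $f=|P|^2/2$. Let $B$ be an open disc containing the roots. Then the union of the boundaries of the basins of the roots has box dimension $1$ in $B$. Moreover, for all $z\in B$ outside a set of area $O(\epsilon\log^C(1/\epsilon))$, the whole disc of radius $\epsilon$ around $z$ converges to a single root.
\end{corollary}
\begin{proof}
The function $f$ has compact sublevels, and its critical points are the zeros of $PP'$. At a zero of $P$ the Hessian is $|P'|^2Id$. At a zero of $P'$ its eigenvalues are $\pm|PP''|\ne0$. So $f$ is a Morse function whose local minima are the roots. The upper bounds now follow from part 1) of Theorem \ref{T1}. The lower bound follows as in part 3), since a segment joining two basins meets the boundary of each.
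\end{proof}

This covers, for example, the polynomials $z^3-2z+2$ and $(z^2+1)(z^2-2.3^2)$ pictured in \cite{T}.

\section{A fractal example, and Conclusions}

\subsection{A fractal example}
With the full step, a passage of length $n$ contracts the stable direction by $e^{-cn^2}$. Pulling back along it magnifies even infinitely flat oscillations of $f$.

\begin{proof}[Proof of Theorem \ref{T3}]
Write $x=(u,s)$, and call $\{s=0\}$ the axis. Start with $F_1(u)+F_2(u)s^2/2+F_3(s)$, where the $F_i$ are smooth and:

$\bullet$ $F_1$ has compact sublevels and equals $-u^2/2$ near $0$. Its only other critical points are non-degenerate minima at $\pm1$.

$\bullet$ $F_2=1$ near $0$ and near infinity, and $F_2(\pm1)<0$.

$\bullet$ $F_3$ is even, vanishes near $0$, and equals $s^4$ near infinity.

The three critical points on the axis are non-degenerate saddle points. The other critical points form a compact set disjoint from the axis. After a perturbation which is even in $s$ and compactly supported off the axis, we obtain a Morse function $f_0$ with compact sublevels.

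Near $0$ we have $f_0=(s^2-u^2)/2$, and its iteration map is
\[T_0(u,s)=\Big(u+\frac{u}{1-\delta_0\rho},\ \frac{\delta_0\rho\,s}{1+\delta_0\rho}\Big),\qquad\rho=\|x\|^\tau.\]
Choose $r$ so small that $f_0$ is quadratic on $\{|x|\le20r\}$, and that the following hold on $\{|x|\le4r\}$ for all the parameters considered: the formula for $T_0$, the estimate (\ref{econe}), and $|\delta_0|\rho\le1/20$.

Let $I=[r,1.1r]$. Choose disjoint intervals $I_n\subset I$ of length $cn^{-2}$. Choose bump functions $\chi_n$ supported in $I_n$, equal to $1$ on the middle half of $I_n$, with $|\chi_n^{(k)}|\le C_kn^{2k}$. Then
\[\phi(u)=\sum_{n\ge1}e^{-n^{7/4}}\chi_n(u)\cos\big(e^{n^{3/2}}u\big)\]
is $C^\infty$. Let $\chi$ be a bump function supported in $[-r,r]$ and equal to $1$ near $0$. Put
\[f(u,s)=f_0(u,s)+t\,s\chi(s)\phi(u).\]
The perturbation is supported in a compact set without critical points of $f_0$. So for small $t>0$, the function $f$ is Morse and has the same critical points as $f_0$.

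For small $t$, the algorithm for $f$ still takes $j=l=0$, without truncation, on $\{|x|\le2r\}$. Indeed, nothing changes near $0$, and on the rest of this box the tests hold with a margin which is uniform in the parameters. So $T$ is Lipschitz on this box, is uniformly close to $T_0$, and equals $T_0$ where $u<r$.

The middle half of $I_n$ contains, for large $n$, at least $cn^{-2}e^{n^{3/2}}$ points $u^*$ at which the cosine equals $\pm1$. They are $\pi e^{-n^{3/2}}$ apart. At $(u^*,0)$ we have $g=(-u^*,t\phi(u^*))$ and $H=\operatorname{diag}(-1,1)$. So the second coordinate of $T(u^*,0)$ is $-t\phi(u^*)/(1+\delta_0\rho)$. These numbers alternate in sign, and have absolute value at least $ce^{-n^{7/4}}$.

Fix $s_0\in[0,r]$, and let $(u_k,s_k)=T_0^k(u_0,s_0)$. Let $u_0$ range over the largest interval $[0,\bar u]$ on which $u_0,\ldots,u_n\le1.1r$. The map $u_0\mapsto u_n$ is $3^n$-Lipschitz, and it is injective by (\ref{econe}). So it increases from $0$ to $1.1r$. For $k<n$ we have $u_k\le1.1r/1.9<r$, so these are also orbit segments of $T$. By (\ref{econe}), $|x_k|\le1.1r\lambda^{-\min\{k,n-k\}}$. Since $|s_{k+1}|\le C|x_k|^\tau|s_k|$, we get $|s_n|\le e^{-cn^2}$ for large $n$.

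This is much smaller than $e^{-n^{7/4}}$. So the second coordinate of $x_{n+1}=T(u_n,s_n)$ changes sign as $u_n$ moves between two consecutive points $u^*$. Each such gap therefore gives a value of $u_0$ with $x_{n+1}\in[1.5r,3r]\times\{0\}$.

At this point $f$ is smaller than on $I\times\{0\}$, so the orbit never returns to $I\times\{0\}$. Near every other point of the axis, $f$ is even in $s$. Hence the orbit stays on the axis. Being bounded, it converges to a critical point on the axis, by part 1) of Lemma \ref{Laway} and (\ref{econe}), neither of which needs random parameters. The limit is a saddle point, so $(u_0,s_0)\in\mathcal A$.

Put $\epsilon_n=3^{-n}e^{-n^{3/2}}$. Using every second gap, we find on each segment $[0,r]\times\{s_0\}$ at least $cn^{-2}e^{n^{3/2}}$ points of $\mathcal A$ which are $2\epsilon_n$-separated. By Fubini's theorem,
\[\vol\N_{\epsilon_n}\big(\mathcal A\cap[0,r]^2\big)\ge cn^{-2}3^{-n}.\]
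Since $\log(1/\epsilon_n)\sim n^{3/2}$, it follows that $\vol\N_\epsilon(\mathcal A\cap[0,r]^2)=\epsilon^{o(1)}$ as $\epsilon\to0$.
\end{proof}

\subsection{Conclusions}
For analytic Morse functions and random parameters, the regularity of the basins observed in \cite{T} is a theorem, and saddle points add only a constant to the expected number of iterations. Theorem \ref{T3} shows that descent and the Morse condition alone do not explain this regularity.

{\bf Future theoretical considerations:} Our constants depend on $f$ and on the parameters, and are not explicit. Three cases are left open. The first is the full step with $\tau\ge1$, where the proof of part 3) of Lemma \ref{Llocal} breaks down. The second is Theorem \ref{T2} for functions which are only $C^3$. The third is that of degenerate critical points, as for $P(z)=z^3-1$.

\begin{thebibliography}{99}
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, {\it Algorithms in real algebraic geometry}, 2nd edition, Springer, 2006.

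\bibitem{DGB} R. Dixit, M. G\"urb\"uzbalaban and W. U. Bajwa, {\it Exit time analysis for approximations of gradient descent trajectories around saddle points}, arXiv:2006.01106.

\bibitem{FHT} J. E. Forn\ae ss, M. Hu and T. T. Truong, {\it Backtracking New Q-Newton's method for finding roots of meromorphic functions in 1 complex variable: global convergence, and local stable/unstable curves}, arXiv preprint, 2024.

\bibitem{FHTW} J. E. Forn\ae ss, M. Hu, T. T. Truong and T. Watanabe, {\it Backtracking New Q-Newton's method, Schr\"oder's theorem, and linear conjugacy}, arXiv preprint, 2023.

\bibitem{GMOY} C. Grebogi, S. W. McDonald, E. Ott and J. A. Yorke, {\it Final state sensitivity: an obstruction to predictability}, Phys. Lett. A 99 (1983), 415--418.

\bibitem{K} B. Kalantari, {\it The Robust Newton Method for polynomials and its polynomiography}, arXiv:2003.00372.

\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal, {\it Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804.

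\bibitem{PMR} S. Paternain, A. Mokhtari and A. Ribeiro, {\it A Newton-based method for nonconvex optimization with fast evasion of saddle points}, arXiv:1707.08028.

\bibitem{Sh} L. P. Shilnikov, {\it On a Poincar\'e--Birkhoff problem}, Math. USSR-Sb. 3 (1967), 353--371.

\bibitem{SB} C. Simpson and S. Becker, {\it Regularized Saddle-Free Newton: a globally convergent and efficient non-convex Newton method}, arXiv:2612.15946.

\bibitem{T} T. T. Truong, {\it Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations}, arXiv:2209.05378.

\bibitem{Tetal} T. T. Truong, T. D. To, H.-T. Nguyen, T. H. Nguyen, H. P. Nguyen and M. Helmy, {\it A fast and simple modification of Newton's method helping to avoid saddle points}, arXiv:2006.01512.

\bibitem{W} R. Wongkew, {\it Volumes of tubular neighbourhoods of real algebraic varieties}, Pacific J. Math. 159 (1993), 177--184.

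\bibitem{Y} Y. Yomdin, {\it Volume growth and entropy}, Israel J. Math. 57 (1987), 285--300.

\bibitem{YC} Y. Yomdin and G. Comte, {\it Tame geometry with application in smooth analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}
\end{document}
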